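\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\F}{\mathbb{F}}
\newcommand{\HH}{\mathbb{H}}

\title[A rank criterion for coupled Sylvester-type equations]
{A short proof of the rank criterion for chains of two-sided
Sylvester-type matrix equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Z.-H. He proved that the system of quaternion matrix equations
$A_iX_iB_i+C_iX_{i+1}D_i=E_i$, $i=1,\dots,k$, is solvable exactly when
$2k(k+1)$ explicit rank equalities hold. We give a short, self-contained
proof, valid over every division ring. The equalities are read as
telescoping identities, and a solution is built by back substitution, using
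projections that preserve a chain of subspaces. As an application, we recover
He's criterion for $\eta$-Hermitian solutions of the quaternion system
$A_iX_iA_i^{\eta*}+C_iX_{i+1}C_i^{\eta*}=E_i$ with $\eta$-Hermitian
right-hand sides.
\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the chain of two-sided Sylvester-type matrix
equations
\begin{equation}\label{sys}
\begin{cases}
A_1X_1B_1+C_1X_2D_1=E_1,\\
A_2X_2B_2+C_2X_3D_2=E_2,\\
\qquad\qquad\vdots\\
A_kX_kB_k+C_kX_{k+1}D_k=E_k
\end{cases}
\end{equation}
in the unknowns $X_1,\dots,X_{k+1}$, where the matrices have arbitrary
compatible sizes. Baksalary and Kala \cite{BK} treated a single equation over
a field in 1980. In 2016, He, Agudelo, Wang and De Moor \cite{HAWD} obtained
rank conditions for $k=3$ from a simultaneous decomposition of fifteen
matrices, and conjectured the conditions for general $k$. Z.-H. He \cite{He}
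proved the conjecture over the quaternions in 2020. That proof starts from the
Moore--Penrose formula for the general solution of one equation and derives a
system of $k-1$ equations with new coefficients. Most of its length goes into
converting the rank conditions of the new system into those of the old one.
Wang and Xie \cite{WX} carried the same method over to a more general system.
We know of no other proof for general $k$.

We give a proof in which the coefficients $A_i,B_i,C_i,D_i$ never change, so
that no conversion is needed. Ranks enter only once, when all the equalities
are rewritten as the single condition that certain alternating sums vanish.
Necessity is then a telescoping identity, and sufficiency is a back
substitution. The proof uses no Moore--Penrose inverses or canonical forms,
does not assume the case $k=1$, and works over any division ring. As in
\cite{He}, the criterion can be applied to the quaternion system
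\begin{equation}\label{hsys}
A_iX_iA_i^{\eta*}+C_iX_{i+1}C_i^{\eta*}=E_i\quad(1\le i\le k),\qquad
X_i=X_i^{\eta*}\quad(1\le i\le k+1),
\end{equation}
where $E_i=E_i^{\eta*}$.

Several ingredients are known. Lemma \ref{rank} is a form of a rank formula of
Marsaglia and Styan \cite{MS}. Lemma \ref{proj} is an easy case of the fact
that two filtrations of a vector space have a common adapted basis (see, e.g.,
\cite{Ri}). The formulas in Lemma \ref{solve} are the classical solution
$X=A^-FB^-$ of $AXB=F$ (cf.\ \cite{Pe}), with a special choice of inner
inverses. Carrying a chain of subspaces along a zigzag of linear maps by
images and preimages is the right-filtration construction of Carlsson and de
Silva \cite[Section~3]{CdS}. We pair two such chains in opposite orders, and
we do not need the decomposition theorem for zigzags. All three lemmas are
proved below.

Section 2 states the criterion for \eqref{sys}, Section 3 proves it, and
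Section 4 deals with \eqref{hsys}.

Throughout, $\F$ is a division ring, for instance the real quaternion algebra
$\HH$. Rows of a given length form a left vector space over $\F$, and columns
form a right vector space. We write $r(A)$ for the rank of $A$ and
$\mathcal R(A)$ for its column space. A matrix with no rows or no columns has
rank $0$. Recall that a column $w$ lies in $\mathcal R(A)$ if and only if
$uw=0$ for every row $u$ with $uA=0$. The symmetric statement holds for the
row space.

\section{The main result}

For $1\le m\le n\le k$, form the block tridiagonal matrix
\[
M_{m,n}=\begin{pmatrix}
0&B_m\\
A_m&E_m&C_m\\
&D_m&0&B_{m+1}\\
&&A_{m+1}&-E_{m+1}&C_{m+1}\\
&&&\ddots&\ddots&\ddots\\
&&&&D_{n-1}&0&B_n\\
&&&&&A_n&(-1)^{n-m}E_n&C_n\\
&&&&&&D_n&0
\end{pmatrix}
\]
and the block bidiagonal matrices
\[
G_{m,n}=\begin{pmatrix}
A_m&C_m\\
&A_{m+1}&C_{m+1}\\
&&\ddots&\ddots\\
&&&A_n&C_n
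\end{pmatrix},\qquad
H_{m,n}=\begin{pmatrix}
B_m\\
D_m&B_{m+1}\\
&D_{m+1}&\ddots\\
&&\ddots&B_n\\
&&&D_n
\end{pmatrix}.
\]
Blocks outside the bands are zero. We shall keep one of the blocks $A_m,B_m$
and one of the blocks $C_n,D_n$. A superscript $\lambda\rho$, with letters
$\lambda\in\{A,B\}$ and $\rho\in\{C,D\}$, names the blocks that are kept.
Precisely, it means that the following are deleted wherever they occur:
\begin{itemize}
\item the block row containing $B_m$ if $\lambda=A$, and the block column
containing $A_m$ if $\lambda=B$;
\item the block row containing $D_n$ if $\rho=C$, and the block column
containing $C_n$ if $\rho=D$.
\end{itemize}

\begin{theorem}[He \cite{He} for $\F=\HH$]\label{main}
Over any division ring $\F$, the system \eqref{sys} has a solution if and only
if the $2k(k+1)$ equalities
\begin{equation}\label{ranks}
r\bigl(M^{\lambda\rho}_{m,n}\bigr)
=r\bigl(G^{\lambda\rho}_{m,n}\bigr)+r\bigl(H^{\lambda\rho}_{m,n}\bigr),
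\qquad 1\le m\le n\le k,\quad \lambda\rho\in\{AC,BD,AD,BC\},
\end{equation}
are satisfied.
\end{theorem}

These are the equalities of \cite[Theorem 2.1]{He}. For $m=n=i$ they read
\begin{gather*}
r\begin{pmatrix}A_i&E_i&C_i\end{pmatrix}=r\begin{pmatrix}A_i&C_i\end{pmatrix},
\qquad
r\begin{pmatrix}B_i\\E_i\\D_i\end{pmatrix}=r\begin{pmatrix}B_i\\D_i\end{pmatrix},\\
r\begin{pmatrix}A_i&E_i\\0&D_i\end{pmatrix}=r(A_i)+r(D_i),\qquad
r\begin{pmatrix}B_i&0\\E_i&C_i\end{pmatrix}=r(C_i)+r(B_i),
\end{gather*}
which are (2.1) and (2.2) of \cite{He}. For $m<n$, the choices
$AC,BD,AD,BC$ give (2.3), (2.4), (2.5), (2.6) of \cite{He}, in this order.
(In the last matrix of (2.6) there, the subdiagonal is printed as
$D_{m+1},D_{m+2},\dots$; the block sizes require $D_m,D_{m+1},\dots$, as here.)

\section{Proof of Theorem \ref{main}}

We use three elementary lemmas. The first says what an equality of the form
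\eqref{ranks} means.

\begin{lemma}\label{rank}
We have
$r\left(\begin{smallmatrix}G&E\\0&H\end{smallmatrix}\right)=r(G)+r(H)$
if and only if $uEv=0$ for all rows $u$ and columns $v$ with $uG=0$ and
$Hv=0$.
\end{lemma}

\begin{proof}
Send each vector in the column space of the block matrix to its lower
component. This map has image $\mathcal R(H)$, and its kernel is isomorphic to
$\mathcal R(G)+\{Ev:Hv=0\}$. So the equality holds if and only if
$Ev\in\mathcal R(G)$ whenever $Hv=0$. Finally, $Ev\in\mathcal R(G)$ means that
$uEv=0$ whenever $uG=0$.
\end{proof}

\begin{lemma}\label{proj}
Let $K$ and $W_1\subseteq\dots\subseteq W_s$ be subspaces of a
finite-dimensional left or right vector space $W$. Then some projection of $W$
onto $K$ maps each $W_j$ into itself.
\end{lemma}

\begin{proof}
We may append $W$ to the chain, so let $W_s=W$. Choose successively subspaces
$L_1\subseteq\dots\subseteq L_s$ with $W_j=(K\cap W_j)\oplus L_j$. This is
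possible because $L_{j-1}\subseteq W_j$ and $L_{j-1}\cap K=0$. The projection
onto $K$ along $L_s$ maps $W_j$ onto $K\cap W_j$.
\end{proof}

From now on a \emph{pair} $(u,v)$ consists of a row $u$ and a column $v$, with
lengths given by the context. A matrix $F$ \emph{vanishes on} a set $S$ of
pairs if $uFv=0$ for all $(u,v)\in S$. Every matrix vanishes on
\[
O=\{(u,v):u=0\text{ or }v=0\}.
\]
A \emph{staircase} is a set of pairs of the form
\begin{equation}\label{stair}
\bigcup_{j=1}^sU_j\times V_j,\qquad
U_1\subseteq\dots\subseteq U_s,\quad V_1\supseteq\dots\supseteq V_s,
\end{equation}
where the $U_j$ are subspaces of rows and the $V_j$ are subspaces of columns.
Images and preimages of staircases under a map $(u,v)\mapsto(uA,Bv)$ are
staircases, because they are computed factor by factor and preserve
inclusions. The set $O$ is a staircase, and so is its union with any
staircase: put $\{0\}\times\{\text{all columns}\}$ first in \eqref{stair} and
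$\{\text{all rows}\}\times\{0\}$ last.

\begin{lemma}\label{solve}
Let $A,B,C,D,F$ be matrices of compatible sizes, and put
$\alpha(u,v)=(uA,Bv)$ and $\gamma(u,v)=(uC,Dv)$.
\begin{enumerate}
\item If $T$ is a staircase and $F$ vanishes on $T\cap\gamma^{-1}(O)$, then
there is a matrix $Y$ such that $F-CYD$ vanishes on $T$.
\item If $S\supseteq O$ is a staircase and $F$ vanishes on $\alpha^{-1}(S)$,
then $F=AXB$ for some matrix $X$ that vanishes on $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
In each part, write the given staircase as in \eqref{stair}. By
Lemma \ref{proj}, there are projections $u\mapsto uP$ and $v\mapsto Qv$ onto
any prescribed subspaces such that $U_jP\subseteq U_j$ and
$QV_j\subseteq V_j$ for all $j$.

(1) Let $P$ project onto $\{u:uC=0\}$ and $Q$ onto $\{v:Dv=0\}$. Since $uC=0$
implies $u(I-P)=0$, we can write $I-P=CC'$. Likewise $I-Q=D'D$. Put
$Y=C'FD'$. Then $CYD=(I-P)F(I-Q)$, so
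\[
u(F-CYD)v=(uP)\,F\,v+(u-uP)\,F\,(Qv).
\]
If $(u,v)\in U_j\times V_j$, then $(uP,v)$ and $(u-uP,Qv)$ also lie in
$U_j\times V_j$. They lie in $\gamma^{-1}(O)$ because $uPC=0$ and $DQv=0$.
Hence both terms on the right are zero.

(2) Let $P$ project onto the row space of $A$ and $Q$ onto the column space of
$B$. Then $AP=A$ and $QB=B$, and we can write $P=A'A$ and $Q=BB'$. Put
$X=A'FB'$. For $(a,b)\in S$ we have $\alpha(aA',B'b)=(aP,Qb)\in S$, so
$aXb=(aA')F(B'b)=0$. Thus $X$ vanishes on $S$.

Since $O\subseteq S$, we have $uF=0$ whenever $uA=0$, and $Fv=0$ whenever
$Bv=0$. The identities $(I-AA')A=0$ and $B(I-B'B)=0$ therefore give
$AA'F=F=FB'B$. Hence $AXB=F$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
Put $\alpha_i(u,v)=(uA_i,B_iv)$ and $\gamma_i(u,v)=(uC_i,D_iv)$. For
$1\le m\le n\le k$, call a sequence of pairs $p_i=(u_i,v_i)$, $m\le i\le n$, a
\emph{string} if
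\[
\gamma_i(p_i)=\alpha_{i+1}(p_{i+1})\qquad(m\le i<n).
\]
Call the string \emph{closed} if $\alpha_m(p_m)\in O$ and
$\gamma_n(p_n)\in O$. We show that both \eqref{ranks} and the solvability of
\eqref{sys} are equivalent to the condition
\begin{equation}\label{cond}
\sum_{i=m}^n(-1)^{i-m}u_iE_iv_i=0\quad\text{for every closed string.}
\end{equation}

\smallskip\noindent
\textbf{Step 1.} \emph{The equalities \eqref{ranks} are equivalent to
\eqref{cond}.} Permuting block rows and block columns turns
$M_{m,n}^{\lambda\rho}$ into
\[
\begin{pmatrix}G_{m,n}^{\lambda\rho}&E\\0&H_{m,n}^{\lambda\rho}\end{pmatrix},
\qquad E=\operatorname{diag}\bigl(E_m,-E_{m+1},\dots,(-1)^{n-m}E_n\bigr).
\]
Apply Lemma \ref{rank}, writing the blocks of $u$ and $v$ as $(-1)^iu_i$ and
$(-1)^iv_i$, $m\le i\le n$. Then $uEv$ is the sum in \eqref{cond}. The
equations $uG_{m,n}^{\lambda\rho}=0$ and $H_{m,n}^{\lambda\rho}v=0$ consist of
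the string relations $u_iC_i=u_{i+1}A_{i+1}$ and $D_iv_i=B_{i+1}v_{i+1}$ for
$m\le i<n$, together with
\[
\begin{cases}u_mA_m=0&\text{if }\lambda=A,\\ B_mv_m=0&\text{if }\lambda=B,\end{cases}
\qquad\qquad
\begin{cases}u_nC_n=0&\text{if }\rho=C,\\ D_nv_n=0&\text{if }\rho=D.\end{cases}
\]
The four choices of $\lambda\rho$ are exactly the four ways in which a string
can be closed.

\smallskip\noindent
\textbf{Step 2.} \emph{Solvability implies \eqref{cond}.} Substitute
$E_i=A_iX_iB_i+C_iX_{i+1}D_i$ in the sum. By the string relations it
telescopes to
\[
(u_mA_m)X_m(B_mv_m)+(-1)^{n-m}(u_nC_n)X_{n+1}(D_nv_n),
\]
and both terms are zero when the string is closed.

\smallskip\noindent
\textbf{Step 3.} \emph{Condition \eqref{cond} implies solvability.} We use
induction on $k$, starting from the empty system $k=0$. Let $k\ge1$. The first
$k-1$ equations satisfy \eqref{cond}, so they have a solution
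$X_1^0,\dots,X_k^0$. Put $X_{k+1}^0=0$ and replace each $E_i$ by
$E_i-A_iX_i^0B_i-C_iX_{i+1}^0D_i$. This does not affect solvability, and by
Step 2 it preserves \eqref{cond}. So we may assume that
\[
E_1=\dots=E_{k-1}=0.
\]
Define staircases $S_i$ and $T_i$ by
\[
S_1=O,\qquad T_i=\alpha_i^{-1}(S_i),\qquad S_{i+1}=O\cup\gamma_i(T_i).
\]
Every $p_i\in T_i$ is the last term of a string $p_m,\dots,p_i$ with
$\alpha_m(p_m)\in O$. Indeed, either $\alpha_i(p_i)\in O$ and we take $m=i$,
or $i>1$ and $\alpha_i(p_i)=\gamma_{i-1}(p_{i-1})$ for some
$p_{i-1}\in T_{i-1}$, to which the same argument applies.

In particular, every $(u,v)\in T_k\cap\gamma_k^{-1}(O)$ is the last term of a
closed string. For this string, \eqref{cond} reads $uE_kv=0$. By
Lemma \ref{solve}(1), there is a matrix $X_{k+1}$ such that the statement
\begin{equation}\label{back}
E_i-C_iX_{i+1}D_i\ \text{ vanishes on }T_i
\end{equation}
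holds for $i=k$.

Now take $i=k,k-1,\dots,1$ in turn. Given \eqref{back},
Lemma \ref{solve}(2) provides a matrix $X_i$ that vanishes on $S_i$ and
satisfies
\[
A_iX_iB_i=E_i-C_iX_{i+1}D_i,
\]
which is the $i$th equation. If $i>1$, then $C_{i-1}X_iD_{i-1}$ vanishes on
$T_{i-1}$, because $\gamma_{i-1}(T_{i-1})\subseteq S_i$. As $E_{i-1}=0$, this
is \eqref{back} for $i-1$. The process therefore reaches $i=1$, and
$X_1,\dots,X_{k+1}$ solve \eqref{sys}.
\end{proof}

Chains of one-sided equations arise by taking some of the coefficients to be
identity matrices. For solvability criteria of a different kind, stated
through equivalence of block matrices, see \cite{Ro} and \cite{DFKS}.

\section{Solvability of the system \eqref{hsys}}

We now take $\F=\HH$ and deduce \cite[Theorem 4.1]{He} from
Theorem \ref{main} by the averaging argument used there.

\begin{definition}[\cite{TMZ}]
Fix $\eta\in\{\mathbf i,\mathbf j,\mathbf k\}$ and write
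$A^{\eta*}=-\eta A^*\eta$, where $A^*$ is the conjugate transpose. The
matrices fixed by $A\mapsto A^{\eta*}$ are called \emph{$\eta$-Hermitian}.
\end{definition}

The map $A\mapsto A^{\eta*}$ is an additive involution that reverses products
and preserves rank.

\begin{theorem}\label{herm}
Let $E_1,\dots,E_k$ be $\eta$-Hermitian, and form the matrices of Section 2
with $B_i=A_i^{\eta*}$ and $D_i=C_i^{\eta*}$. Then \eqref{hsys} has a solution
if and only if the $k(k+1)$ equalities
\begin{equation}\label{hranks}
r\bigl(M^{AC}_{m,n}\bigr)=r\bigl(G^{AC}_{m,n}\bigr)+r\bigl(G^{BD}_{m,n}\bigr),
\qquad
r\bigl(M^{AD}_{m,n}\bigr)=r\bigl(G^{AD}_{m,n}\bigr)+r\bigl(G^{BC}_{m,n}\bigr),
\end{equation}
$1\le m\le n\le k$, are satisfied.
\end{theorem}

\begin{proof}
Suppose that $(X_i)$ solves \eqref{sys} with these coefficients. Since the
$E_i$ are $\eta$-Hermitian, $(X_i^{\eta*})$ is also a solution, and the
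matrices $\frac12(X_i+X_i^{\eta*})$ solve \eqref{hsys}. By
Theorem \ref{main}, then, \eqref{hsys} is solvable if and only if
\eqref{ranks} holds.

We have $(M_{m,n})^{\eta*}=M_{m,n}$ and $(G_{m,n})^{\eta*}=H_{m,n}$. The
involution exchanges the deletions $AC$ and $BD$, and also the deletions $AD$
and $BC$. So the equalities of types $BD$ and $BC$ repeat those of types $AC$
and $AD$. Moreover, $r(H^{AC}_{m,n})=r(G^{BD}_{m,n})$ and
$r(H^{AD}_{m,n})=r(G^{BC}_{m,n})$. Thus \eqref{ranks} reduces to
\eqref{hranks}.
\end{proof}

The hypothesis on the $E_i$ is left implicit in \cite{He}, and it cannot be
dropped. For $k=1$, the scalars $A_1=1$, $C_1=0$, $E_1=\eta$ satisfy
\eqref{hranks}, but they force $X_1=\eta$, and $\eta^{\eta*}=-\eta$.

\end{document}
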